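\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathbb K}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\title{Borel Mechanisms in General Contract Spaces\\ and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal mechanisms on a nonmetrizable compact contract space cannot always be chosen Borel measurable. We construct a problem with continuous utilities and a nonseparable complete metric type space in which a menu earns $1$ and every Borel mechanism earns $0$, although the menu leaves each type tied between only two contracts. With the Cantor set as type space, the same gap occurs if and only if the Continuum Hypothesis (CH) fails. We match these examples with existence theorems for separable metrizable type spaces. Borel optimal mechanisms exist under CH if ties are finite or contracts are monotone schedules, and under Jensen's principle $\diamondsuit$ for every compact Hausdorff contract space. For such type spaces, the Borel version of the existence theorem of Backhoff-Veraguas, Beissner and Horst is therefore independent of ZFC. The underlying selection theorems answer questions of Banakh.
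\end{abstract}

\section{Introduction}

We study how regular an optimal mechanism can be when the contract space is compact but not metrizable. Backhoff-Veraguas, Beissner and Horst \cite{BBH} show that an ambiguity averse principal who faces adverse selection has an optimal menu on any compact Hausdorff contract space, and that a mechanism does equally well. Their theorem removes the metrizability assumption of Page \cite{Page}, but it also weakens his conclusion. The mechanism is obtained from the axiom of choice, and only the payoff that it generates is measurable. Since types and contracts both carry their Borel $\sigma$-algebras in \cite{BBH}, it is natural to ask whether the mechanism itself can be chosen measurable.

Our first result is that it cannot, and that insisting on a Borel mechanism may cost the principal her entire payoff. This happens with continuous utilities, a complete metric type space and ties between just two contracts. That type space is not separable. When we run the same construction on the Cantor set with a single prior, the value of the best Borel mechanism is $1$ if CH holds and $0$ if it fails.

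Our second result is that a separable counterexample must use a set-theoretic hypothesis. Under Jensen's principle $\diamondsuit$, a consistent strengthening of CH, every problem covered by the existence theorem of \cite{BBH} has a Borel optimal mechanism as soon as its type space is separable and metrizable. No further condition on the contract space is needed. For problems with finite ties, and for problems whose contracts are monotone payment schedules, we identify the exact hypothesis: the corresponding existence theorems are equivalent to CH.

The closest earlier work is that of Banakh \cite{Ban}. Answering a question of Heunen, he showed that one particular four-to-one map, the projection of the square of the split interval onto the unit square, has a Borel right inverse if and only if CH holds. Our negative results adapt his counting argument, the idea of which he credits to Cornulier. Banakh left open whether two-to-one maps can fail in this way, and his counterexample does not decide whether a general selection theorem is consistent. The positive results recorded in \cite{Ban} require the target space to be fragmentable \cite{HJT} or ordered. We settle both questions. We do not know whether CH can replace $\diamondsuit$ for arbitrary contract spaces.

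Section \ref{sec:ex} introduces two examples. Section \ref{sec:abs} states the main results and Section \ref{sec:app} applies them. Section \ref{sec:con} discusses their scope and the origin of the methods. Appendix \ref{app:A} establishes the selection theorems, and the remaining proofs are in Appendix \ref{app:B}.

\section{Motivating Examples}\label{sec:ex}

In both examples a contract is a function, and contracts carry the topology of pointwise convergence. Throughout, a map is \emph{Borel} if the preimage of every open set is a Borel set. We work in ZFC and state any additional axiom explicitly.

\subsection{A market for tailor-made products}\label{sec:tailor}

Let $\Theta_1=\{0,1\}^\N$ and $\Theta_2=\Lambda^\N$, where $\Lambda$ is a set with at least two elements. On $\Theta_k$ we use the complete ultrametric $d_k$ that equals $2^{-n}$ when two sequences first differ at position $n$. A type is a pair of characteristics $\theta=(a,b)\in\Theta:=\Theta_1\times\Theta_2$, and $d:=\max\{d_1,d_2\}$. For distinct types $\theta=(a,b)$ and $\theta'=(a',b')$ put
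\[
\chi(\theta,\theta'):=\begin{cases}0&\text{if } d_1(a,a')\ge d_2(b,b'),\\ 1&\text{if } d_1(a,a')<d_2(b,b').\end{cases}
\]

A product made for $\theta$ is described by how badly it fits each type $\theta'$, and by the characteristic that is responsible for the misfit. At $\theta'=\theta$ there is no misfit and either label may be used. This gives two products
\[
c_{\theta,i}:=\big(d(\theta,\cdot),s_{\theta,i}\big),\qquad s_{\theta,i}(\theta):=i,\qquad s_{\theta,i}(\theta'):=\chi(\theta,\theta')\ \text{ for }\theta'\ne\theta,
\]
where $i\in\{0,1\}$. Let $C_0$ be the closure of the set of all $c_{\theta,i}$ in $[0,1]^\Theta\times\{0,1\}^\Theta$. The contract space $C$ consists of $C_0$ and an isolated point $c^*$, which stands for no trade. The utilities $U$ of the agent and $V$ of the principal are
\[
U(\theta,(r,s))=-r(\theta),\qquad V(\theta,(r,s))=1,\qquad U(\theta,c^*)=V(\theta,c^*)=0,
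\]
and the agent's reservation utility is zero.

\begin{lemma}\label{lem:structure}
The space $C$ is compact Hausdorff, and $U$ and $V$ are bounded and jointly continuous. The only elements $(r,s)$ of $C_0$ with $r(\theta)=0$ are $c_{\theta,0}$ and $c_{\theta,1}$.
\end{lemma}

If the principal posts the menu $C_0$, every type buys. A mechanism has to specify in addition which of his two acceptable products a type receives. Neither party cares about this choice, but measurability restricts it severely.

\begin{lemma}\label{lem:lines}
Let $T\subset\Theta$ be Borel, and let $\varphi:T\to C_0$ be a Borel map with $\varphi(\theta)\in\{c_{\theta,0},c_{\theta,1}\}$ for all $\theta\in T$. Put $R_i:=\{\theta\in T:\varphi(\theta)=c_{\theta,i}\}$. Then, for all $a\in\Theta_1$ and $b\in\Theta_2$, every subset of $R_1\cap(\Theta_1\times\{b\})$ and every subset of $R_0\cap(\{a\}\times\Theta_2)$ is Borel.
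\end{lemma}

\subsection{Monotone payment schedules}\label{sec:mono}

Payments are often required to be nondecreasing in output, as in \cite{Innes}. The nondecreasing functions $w:[0,1]\to[0,1]$ form the Helly space $\mathcal H$, which is compact and not metrizable. Two schedules that agree on the rationals can differ only at their jumps. A mechanism has to specify the payment at each jump, for instance whether a bonus is paid when output hits the target exactly. We show in Section \ref{sec:appmono} that CH is exactly what is needed to settle such details in a Borel way.

\section{An Abstract Measurability Problem}\label{sec:abs}

\subsection{Menus and mechanisms}

We use the model of \cite{BBH}. A \emph{problem} consists of a Hausdorff type space $\Theta$, a contract space $C$, utilities $U,V:\Theta\times C\to\R$, a reservation utility $\underline u:\Theta\to\R$, a nonempty set $\K$ of Radon probability measures on $\Theta$, and a penalty $\rho:\K\to\R$. Every problem is required to satisfy the following conditions.

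\begin{assumption}\label{ass}
The space $C$ is compact Hausdorff, $U$ is jointly continuous and $V$ is jointly upper semicontinuous. Either $\Theta$ is compact or $V$ is bounded. Some $c^*\in C$ satisfies $U(\cdot,c^*)\ge\underline u$.
\end{assumption}

The principal evaluates a measurable payoff profile $f$ by
\[
\mathcal V(f):=\inf_{\kappa\in\K}\Big\{\int_\Theta f\,\mathrm d\kappa+\rho(\kappa)\Big\}.
\]
A \emph{menu} is a nonempty closed set $D\subset C$. We write
\[
U^*(\theta,D):=\max_{c\in D}U(\theta,c),\quad
\Phi(\theta,D):=\argmax_{c\in D}U(\theta,c),\quad
V^*(\theta,D):=\max_{c\in\Phi(\theta,D)}V(\theta,c).
\]
By Berge's theorem, $U^*(\cdot,D)$ is continuous and $V^*(\cdot,D)$ is upper semicontinuous \cite[17.30, 17.31]{AB}. The \emph{tie sets} of $D$ are the nonempty compact sets
\[
\Gamma(\theta,D):=\argmax_{c\in\Phi(\theta,D)}V(\theta,c).
\]
Let $v$ be the supremum of $\mathcal V(V^*(\cdot,D))$ over all menus with $U^*(\cdot,D)\ge\underline u$.

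A \emph{mechanism} is a map $\varphi:\Theta\to C$ such that $V(\cdot,\varphi(\cdot))$ is Borel and
\[
U(\theta,\varphi(\theta))\ge\underline u(\theta),\qquad U(\theta,\varphi(\theta))\ge U(\theta,\varphi(\theta'))\qquad\text{for all }\theta,\theta'\in\Theta.
\]
Its value is $\mathcal V(V(\cdot,\varphi(\cdot)))$. We take three facts from \cite[Theorem 3, Proposition 4, Theorem 4 and its proof]{BBH}. An optimal menu $D$ exists. No mechanism has a value above $v$. Every selection from $\Gamma(\cdot,D)$ is a mechanism of value $v$.

We denote by $v_B\le v$ the supremum of the values of those mechanisms that are Borel maps.

\subsection{The cost of measurability}

Recall that CH is the statement $2^{\aleph_0}=\aleph_1$.

\begin{theorem}\label{thm:gap}
There are problems with $\rho=0$, $0\le V\le1$ and $v=1$ of each of the following kinds.
\begin{enumerate}
\item[(a)] The type space is completely metrizable, $V$ is continuous, the tie sets of an optimal menu have two elements, and $v_B=0$.
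\item[(b)] The type space is compact and $v_B=0$.
\item[(c)] The type space is the Cantor set, there is a single prior, $V$ is continuous, and the tie sets of an optimal menu have two elements. If CH holds, then $v_B=1$ and this value is attained. If CH fails, then $v_B=0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) use no axiom beyond ZFC. They show that \cite[Theorem 4]{BBH} cannot be strengthened to Borel mechanisms under either of its two sets of hypotheses, even if one settles for a positive fraction of the optimal value.

\begin{remark}
Lotteries do not close the gaps in (a) and (c). Suppose that type $\theta$ receives a lottery over his acceptable contracts $c^*,c_{\theta,0},c_{\theta,1}$, and that the probability of every open set is a Borel function of $\theta$. The proofs apply with $R_i$ the set of types who receive $c_{\theta,i}$ with positive probability.
\end{remark}

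\subsection{On Borel optimal mechanisms}

The next theorem shows that no separable metrizable example with finite ties can improve on Theorem \ref{thm:gap}(c). Its second part allows for infinite ties.

\begin{theorem}\label{thm:CH}
Assume CH and let $\Theta$ be separable and metrizable. A Borel optimal mechanism exists if one of the following conditions holds.
\begin{enumerate}
\item[(i)] The tie sets of some optimal menu are finite.
\item[(ii)] The space $C$ is a closed subset of a cube $[0,1]^I$, and there is a continuous map $q$ from $C$ to a compact metrizable space such that on each fiber of $q$ all but countably many coordinates are constant.
\end{enumerate}
\end{theorem}

To remove all conditions on the contract space we use Jensen's principle $\diamondsuit$. It asserts that there are sets $A_\delta\subset\delta$, $\delta<\omega_1$, such that for every $A\subset\omega_1$, every closed unbounded subset of $\omega_1$ contains a $\delta$ with $A\cap\delta=A_\delta$. The principle implies CH. If ZFC is consistent, then it remains so after adding either $\diamondsuit$ or the negation of CH; see \cite{Jech}.

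\begin{theorem}\label{thm:diamond}
Assume $\diamondsuit$. A Borel optimal mechanism exists if $\Theta$ is separable and metrizable. It also exists if $\Theta$ is compact and $V$ is continuous.
\end{theorem}

By Theorem \ref{thm:gap}(a), separability cannot be dropped from the first assertion, nor compactness from the second. By Theorem \ref{thm:gap}(b), the second assertion needs the continuity of $V$. Theorems \ref{thm:gap}(c) and \ref{thm:diamond} together give the following.

\begin{corollary}
If ZFC is consistent, then it neither proves nor refutes that every problem with a separable metrizable type space has a Borel optimal mechanism. The same is true for the class of problems with a compact metrizable type space, continuous utilities and a single prior.
\end{corollary}

\section{Applications}\label{sec:app}

A correspondence is called \emph{usco} if it is upper hemicontinuous and has nonempty compact values.

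\subsection{Monotone schedules revisited}\label{sec:appmono}

Ties between monotone schedules may be infinite, but Theorem \ref{thm:CH}(ii) applies to them.

\begin{theorem}\label{thm:helly}
CH holds if and only if every problem with a separable metrizable type space and a closed contract space $C\subset\mathcal H$ has a Borel optimal mechanism.
\end{theorem}

The new part is that CH suffices. Its necessity is Banakh's example, read as a model of contracts with two bonuses.

\subsection{Weakly compact contract spaces}

The applications in \cite{BBH} have metrizable type spaces and contract spaces that are weakly compact in a Banach space. Here the difficulty does not arise. Such contract spaces are fragmentable \cite{Nam}, and an usco correspondence from a metrizable space to a fragmentable compact space has a Borel selection (\cite{HJT}; see \cite[Theorem 2]{Ban}). These known results have the following consequence in ZFC.

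\begin{proposition}\label{prop:weak}
If $\Theta$ is metrizable and $C$ is a weakly compact subset of a Banach space, with the weak topology, then a Borel optimal mechanism exists.
\end{proposition}

\subsection{Three selection problems}

The split interval $\mathbb S$ is $[0,1]\times\{0,1\}$ with the topology of the lexicographic order. A Rosenthal compactum is a space homeomorphic to a pointwise compact set of functions of the first Baire class on a Polish space.

\begin{corollary}\label{cor:banakh}
\begin{enumerate}
\item[(1)] Under $\diamondsuit$, every usco correspondence from a compact metrizable space to a compact Hausdorff space has a Borel selection.
\item[(2)] Under CH, every usco correspondence from a separable metrizable space to $\mathbb S^2$ has a Borel selection.
\item[(3)] If CH fails, some continuous two-to-one map from a Rosenthal compactum onto the Cantor set has no Borel right inverse. If CH holds, every continuous finite-to-one map from a compact Hausdorff space onto a metrizable space has one.
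\end{enumerate}
\end{corollary}

Together with Banakh's counterexample, part (1) shows that the Borel version of \cite[Problem 1]{Ban} is independent of ZFC. Part (2) answers the separable case of \cite[Problem 2]{Ban}, and part (3) answers \cite[Problem 3]{Ban}.

\section{Concluding Remarks}\label{sec:con}

The weak measurability requirement of \cite{BBH} cannot be replaced by Borel measurability in the generality of that paper. For separable metrizable type spaces, whether it can be replaced depends on the axioms of set theory. The main question left open is whether CH suffices in Theorem \ref{thm:diamond}.

Two features of the examples delimit their scope. First, they concern the Borel $\sigma$-algebra of $C$. Every coordinate of the map $\theta\mapsto c_{\theta,0}$ is Borel, so this map is measurable for the smaller $\sigma$-algebra generated by the coordinates. Second, the size of the gap relies on exact participation constraints. If these may be violated by $\varepsilon>0$ in Theorem \ref{thm:gap}(c), then finitely many products serve the whole market.

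Several of our tools have a history. Splitting each point according to the direction of approach is a resolution in the sense of Fedorchuk \cite{Fed}, and the counting argument along horizontal and vertical lines goes back to Sierpi\'nski \cite{Sie}. Failures of measurable selection over nonmetrizable compact domains are known from lifting theory \cite{Los}, so Theorem \ref{thm:gap}(b) serves mainly to complete the picture. Shrinking the values of a correspondence along a list of $\aleph_1$ sets is a classical device \cite{Sion,Graf}. It makes the preimages of the listed sets measurable, but even a compact space of weight $\aleph_1$ may have $2^{\aleph_1}$ closed sets. Our proofs arrange that the listed sets control all the others. In this they are indebted to the constructions of hereditarily separable spaces from $\diamondsuit$ and CH in \cite{Ost,JKR}.

\appendix

\section{Abstract Results}\label{app:A}

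In this appendix $X$ is a nonempty separable metrizable space, $Y$ is a compact Hausdorff space and $\Psi:X\twoheadrightarrow Y$ is usco. Thus $\{x:\Psi(x)\cap H\neq\emptyset\}$ is closed for every closed $H\subset Y$. We use two standard facts. A correspondence into $Y$ with nonempty values is usco if and only if its graph is closed \cite[17.11]{AB}. A pair of Borel maps is Borel into the product if one of the two targets is second countable, because every open set of the product is then a countable union of open rectangles.

\subsection{Arbitrary values and finite values}

\begin{proposition}\label{prop:greedy}
The correspondence $\Psi$ has a Borel selection if (a) $\diamondsuit$ holds, or if (b) CH holds and all values of $\Psi$ are finite.
\end{proposition}

\begin{proof}
If $X$ is countable, every selection is Borel. Otherwise CH gives an enumeration $X=\{x_\alpha:\alpha<\omega_1\}$ without repetitions. Fix sets $A_\delta\subset\delta$ for $\delta<\omega_1$. In case (a) we take a $\diamondsuit$-sequence. In case (b) we use CH to let every countable subset of $\omega_1$ occur at unboundedly many indices.

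\emph{Step 1: the selection.} We define $g(x_\delta)$ by recursion on $\delta$. Put
\begin{align*}
H_\delta&:=\cl\{g(x_\alpha):\alpha\in A_\delta\},\\
O_\delta(x)&:=\Psi(x)\cap\bigcap\{H_\gamma:\gamma<\delta,\ x\in B_\gamma\},\\
B_\delta&:=\{x\in X:O_\delta(x)\cap H_\delta\ne\emptyset\},
\end{align*}
and choose $g(x_\delta)\in O_{\delta+1}(x_\delta)$. The compact sets $O_\delta(x)$ decrease with $\delta$. They remain nonempty at successor stages by the definition of $B_\delta$, and at limit stages by compactness. So $g$ is a selection. For $\alpha\ge\delta$ we have $g(x_\alpha)\in O_{\delta+1}(x_\alpha)$, and therefore
\begin{equation}\label{eq:BH}
x_\alpha\in B_\delta\quad\Longrightarrow\quad g(x_\alpha)\in H_\delta .
\end{equation}

\emph{Step 2: each $B_\delta$ is Borel.} For finite $s\subset\omega_1$ write $H_s:=\bigcap_{\gamma\in s}H_\gamma$, with the empty intersection equal to $Y$. By compactness, $x\notin B_\delta$ if and only if there is a finite $s\subset\delta$ such that
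\begin{equation}\label{eq:witness}
x\in B_\gamma\ \text{ for all }\gamma\in s\qquad\text{and}\qquad\Psi(x)\cap H_s\cap H_\delta=\emptyset .
\end{equation}
The second condition in \eqref{eq:witness} defines an open set, and there are only countably many $s$. The claim follows by induction on $\delta$.

\emph{Step 3: reflection.} Fix a closed set $H\subset Y$ and a countable base of $X$. Put
\[
A:=\{\alpha:g(x_\alpha)\in H\},\qquad L_\delta:=\cl\{g(x_\beta):\beta\in A\cap\delta\}\subset H.
\]
Call $\delta$ \emph{reflecting} if, for every basic open set $N$ and every finite $s\subset\delta$, the set
\begin{equation}\label{eq:reflect}
\{\beta\in A:x_\beta\in N,\ g(x_\beta)\in H_s\}
\end{equation}
is empty or has an element below $\delta$. The reflecting ordinals are the closure points of countably many finitary functions on $\omega_1$, so they form a closed unbounded set. We claim that
\begin{equation}\label{eq:meet}
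O_\delta(x_\alpha)\cap L_\delta\ne\emptyset\qquad\text{if $\delta$ is reflecting, $\alpha\in A$ and $\alpha\ge\delta$.}
\end{equation}
Suppose not. By compactness there is a finite $s\subset\{\gamma<\delta:x_\alpha\in B_\gamma\}$ with $\Psi(x_\alpha)\cap H_s\cap L_\delta=\emptyset$. Choose a basic neighborhood $N$ of $x_\alpha$ such that $\Psi(z)\cap H_s\cap L_\delta=\emptyset$ for all $z\in N$. Since $g(x_\alpha)\in O_\delta(x_\alpha)\subset H_s$, the set \eqref{eq:reflect} contains $\alpha$. Hence it contains some $\beta<\delta$. Then $x_\beta\in N$ and $g(x_\beta)\in\Psi(x_\beta)\cap H_s\cap L_\delta$, a contradiction.

\emph{Step 4: case (a).} Choose a reflecting $\delta$ with $A_\delta=A\cap\delta$, so that $H_\delta=L_\delta\subset H$. By \eqref{eq:BH} and \eqref{eq:meet}, the sets $g^{-1}(H)$ and $B_\delta$ agree outside the countable set $\{x_\alpha:\alpha<\delta\}$. Thus $g^{-1}(H)$ is Borel.

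\emph{Step 5: case (b).} Choose $\delta_0\le\gamma_0<\delta_1\le\gamma_1<\cdots$ such that each $\delta_n$ is reflecting and $A_{\gamma_n}=A\cap\delta_n$. Then $H_{\gamma_n}=L_{\delta_n}\subset H$. Let $\delta:=\sup_n\delta_n$ and $\alpha\ge\delta$. If $x_\alpha\in B_{\gamma_n}$ for some $n$, then $\alpha\in A$ by \eqref{eq:BH}. Conversely, let $\alpha\in A$. The sets $O_{\delta_n}(x_\alpha)$ are finite and decreasing, so they are eventually constant. For large $n$ we thus have $O_{\gamma_n}(x_\alpha)=O_{\delta_n}(x_\alpha)$, and \eqref{eq:meet} gives $x_\alpha\in B_{\gamma_n}$. Hence $g^{-1}(H)$ agrees with $\bigcup_nB_{\gamma_n}$ outside a countable set, and it is Borel.
\end{proof}

\subsection{Values that vary in countably many coordinates}

\begin{proposition}\label{prop:coord}
Assume CH and let $Y=[0,1]^I$. Suppose that for each $x$ the set $S(x)$ of coordinates that are not constant on $\Psi(x)$ is countable. Then $\Psi$ has a Borel selection.
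\end{proposition}

\begin{proof}
In Steps 1--4 we assume that $I=\omega_1$ and that all values of $\Psi$ lie in $\{0,1\}^{\omega_1}$. Step 5 removes this restriction.

\emph{Step 1: the construction.} The graph $G$ of $\Psi$ has at most $2^{\aleph_0}$ elements. Put $E_0:=G$, and use CH to list all countable subsets of $G$ as $E_\gamma$, $1\le\gamma<\omega_1$. Below, $F$ and its variants denote finite subsets of $\omega_1$. For $p\in\{0,1\}^F$ let
\[
E_\gamma[p]:=\{z\in X:\ (z,w)\in E_\gamma\text{ for some $w$ with }w|_F=p\}.
\]
We define Borel functions $g_\alpha:X\to\{0,1\}$ by recursion, and write $g_F(x):=(g_\beta(x))_{\beta\in F}$. At stage $\alpha$ consider the countably many pairs $(\gamma,F)$ with $\gamma\le\alpha$ and $F\subset\alpha$. Well-order them so that pairs with smaller $\gamma$ come first. Say that $(\gamma,F)$ \emph{recommends} $i\in\{0,1\}$ at $x$ if
\[
x\in\cl E_\gamma[g_F(x),i]\qquad\text{and}\qquad x\notin\cl E_\gamma[g_F(x),1-i],
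\]
where the last entry refers to coordinate $\alpha$. Let $g_\alpha(x)$ be the value recommended by the first pair that makes a recommendation at $x$, and let it be $0$ if no pair does. Each pair recommends each value on a Borel set, so $g_\alpha$ is Borel. Put $g:=(g_\alpha)_{\alpha<\omega_1}$.

\emph{Step 2: $g$ is a selection.} Since $\Psi(x)$ is closed, it suffices to show that $x\in E_0[g_F(x)]$ for all $F$. This holds for $F=\emptyset$, and we use induction on $\alpha:=\max F$. Put $F_0:=F\setminus\{\alpha\}$ and $i:=g_\alpha(x)$. Note that the sets $E_0[p]$ are closed. If $x\notin E_0[g_{F_0}(x),i]$, then by the induction hypothesis $(0,F_0)$ recommends $1-i$. The first recommending pair is then of the form $(0,F')$, and it recommends $i$. So $x\notin E_0[g_{F'}(x),1-i]$. By the induction hypothesis, some $w\in\Psi(x)$ agrees with $g(x)$ on $F_0\cup F'$. We have excluded both values of $w(\alpha)$, a contradiction.

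\emph{Step 3: late coordinates preserve closures.} Define the Borel sets
\[
K(\gamma,F):=\{x\in X:x\in\cl E_\gamma[g_F(x)]\},
\]
which decrease as $F$ grows. For each $B\subset X$ and each $F$ choose an index $\eta(B,F)\ge1$ such that
\[
E_{\eta(B,F)}\subset\{(y,g(y)):y\in B\}\qquad\text{and}\qquad B\subset K(\eta(B,F),F).
\]
To obtain it, take a countable dense subset of $\{y\in B:g_F(y)=p\}$ for each $p\in\{0,1\}^F$.

Fix a closed set $H\subset\{0,1\}^{\omega_1}$ and put $A:=g^{-1}(H)$. By closing off in countably many steps we find $0<\delta<\omega_1$ with the following properties:
\begin{enumerate}
\item[(D1)] $\eta(A,F)<\delta$ for all $F\subset\delta$;
\item[(D2)] $\eta\big(K(\gamma,F)\cap K(\gamma',F'),\,F\cup F'\big)<\delta$ for all $\gamma,\gamma'<\delta$ and $F,F'\subset\delta$;
\item[(D3)] $S(y)\subset\delta$ whenever $(y,w)\in E_\gamma$ and $1\le\gamma<\delta$.
\end{enumerate}
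We claim that
\begin{equation}\label{eq:late}
K(\gamma,F\cap\delta)\subset K(\gamma,F)\qquad\text{for all $\gamma<\delta$ and all $F$.}
\end{equation}
This is trivial if $F\subset\delta$. Otherwise we use induction on $\alpha:=\max F\ge\delta$, for all $\gamma<\delta$ at once. Suppose that $x\in K(\gamma,F\cap\delta)\setminus K(\gamma,F)$, and put $F_0:=F\setminus\{\alpha\}$ and $i:=g_\alpha(x)$. By induction $x\in K(\gamma,F_0)$, so $(\gamma,F_0)$ recommends $1-i$ at $x$ at stage $\alpha$. The first recommending pair $(\gamma',F')$ therefore has $\gamma'\le\gamma<\delta$, and it recommends $i$. Hence $x$ has an open neighborhood $N$ with
\begin{equation}\label{eq:conflict}
N\cap E_\gamma[g_{F_0}(x),i]=\emptyset,\qquad N\cap E_{\gamma'}[g_{F'}(x),1-i]=\emptyset .
\end{equation}
Put
\[
B:=K(\gamma,F_0\cap\delta)\cap K(\gamma',F'\cap\delta),\qquad F'':=F_0\cup F',\qquad\gamma'':=\eta(B,F''\cap\delta).
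\]
Then $x\in B\subset K(\gamma'',F''\cap\delta)$, and $\gamma''<\delta$ by (D2). Since $F''\subset\alpha$, the induction hypothesis gives $x\in K(\gamma'',F'')$. So there is a point $y\in N\cap B$ with $(y,g(y))\in E_{\gamma''}$ and $g_{F''}(y)=g_{F''}(x)$.

By (D3), every element of $\Psi(y)$ agrees with $g(y)$ on the finite set $(F''\cup\{\alpha\})\setminus\delta$. By upper hemicontinuity, so does every element of $\Psi(z)$ for $z$ in some open neighborhood $N'\subset N$ of $y$. As $y\in K(\gamma,F_0\cap\delta)$, there is a pair $(z,w)\in E_\gamma$ such that $z\in N'$ and $w$ agrees with $g(y)$ on $F_0\cap\delta$. Then $w$ agrees with $g(y)$ on all of $F_0\cup\{\alpha\}$, and so
\[
z\in N\cap E_\gamma[g_{F_0}(x),g_\alpha(y)].
\]
By \eqref{eq:conflict}, $g_\alpha(y)\ne i$. The same argument, starting from $y\in K(\gamma',F'\cap\delta)$, gives $g_\alpha(y)\ne1-i$. This contradiction proves \eqref{eq:late}.

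\emph{Step 4: $g$ is Borel.} We show that $A$ equals the Borel set $\bigcap_{F\subset\delta}K(\eta(A,F),F)$. It is contained in this countable intersection by the choice of $\eta$. Conversely, let $x$ belong to the intersection and let $F\subset\omega_1$ be finite. By (D1) and \eqref{eq:late}, $x\in K(\eta(A,F\cap\delta),F)$. In particular, $g_F(y)=g_F(x)$ for some $y\in A$. As $F$ was arbitrary, $g(x)\in\cl g(A)\subset H$.

\emph{Step 5: real coordinates.} In the general case, use CH to write $X=\{x_\beta:\beta<\omega_1\}$, with repetitions allowed, and $\bigcup_xS(x)=\{t_\alpha:\alpha<\zeta\}$ with $\zeta\le\omega_1$. For each $\alpha<\zeta$ choose a countable dense set $Q_\alpha\subset(0,1)$ that avoids the constant value of coordinate $t_\alpha$ on $\Psi(x_\beta)$, for every $\beta\le\alpha$ with $t_\alpha\notin S(x_\beta)$. Let $J:=\{(\alpha,r):\alpha<\zeta,\ r\in Q_\alpha\}$. Call $c\in[0,1]^I$ and $w\in\{0,1\}^J$ \emph{compatible} if
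\[
w(\alpha,r)=1\Rightarrow c(t_\alpha)\ge r\qquad\text{and}\qquad w(\alpha,r)=0\Rightarrow c(t_\alpha)\le r
\]
for all $(\alpha,r)\in J$. The set $Z$ of triples $(x,w,c)$ with $c\in\Psi(x)$ compatible with $w$ is closed. Its projection along the compact factor $[0,1]^I$ is therefore the graph of an usco correspondence $\widetilde\Psi:X\twoheadrightarrow\{0,1\}^J$. Coordinate $(\alpha,r)$ is constant on $\widetilde\Psi(x_\beta)$ unless $\alpha<\beta$ or $t_\alpha\in S(x_\beta)$, so only countably many coordinates vary. Since $|J|\le\aleph_1$, Steps 1--4 yield a Borel selection $\tilde g$ of $\widetilde\Psi$, after adding constant coordinates if necessary.

For $w\in\widetilde\Psi(x)$ exactly one $c\in\Psi(x)$ is compatible with $w$. Indeed, $w$ determines the coordinates $t_\alpha$ because $Q_\alpha$ is dense, and $x$ determines the others. The map $(x,w)\mapsto c$ has the closed graph $Z$ and a compact target, so it is continuous. Its composition with the Borel map $x\mapsto(x,\tilde g(x))$ is a Borel selection of $\Psi$.
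\end{proof}

\subsection{Reduction to fibers}

\begin{lemma}\label{lem:fiber}
Let $q:Y\to M$ be continuous, with $M$ compact metrizable. There are a separable metrizable space $X'$, a Borel surjection $j:X\to X'$ and an usco correspondence $\Psi':X'\twoheadrightarrow Y$ such that each $\Psi'(j(x))$ is contained in $\Psi(x)$ and in one fiber of $q$.
\end{lemma}

\begin{proof}
The correspondence $x\mapsto q(\Psi(x))$ is usco into $M$. It has a Borel selection $m$ by the Kuratowski--Ryll-Nardzewski theorem \cite[18.13]{AB}. Put $j(x):=(x,m(x))$ and $X':=j(X)\subset X\times M$. On $X'$, the correspondence $\Psi'(x,y):=\Psi(x)\cap q^{-1}(y)$ has nonempty values and a closed graph.
\end{proof}

\section{Proofs}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Compactness follows from Tychonoff's theorem, and $V$ is continuous because $c^*$ is isolated. The first component of every element of $C_0$ is $1$-Lipschitz, being a pointwise limit of such functions. Hence $|r(\theta)-r'(\theta')|\le|r(\theta)-r'(\theta)|+d(\theta,\theta')$, and $U$ is jointly continuous.

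Let $(r,s)\in C_0$ with $r(\theta)=0$, and let $c_{\theta_\nu,i_\nu}$ be a net converging to $(r,s)$. Then $d(\theta_\nu,\theta)\to0$, so $r=d(\theta,\cdot)$. Fix $\theta'\ne\theta$ and put $\ell:=d(\theta,\theta')$. Write $a,a',a_\nu$ for the first characteristics of $\theta,\theta',\theta_\nu$. Once $d(\theta_\nu,\theta)<\ell$, the ultrametric inequality gives $d(\theta_\nu,\theta')=\ell$. It also shows that $d_1(a_\nu,a')=\ell$ if and only if $d_1(a,a')=\ell$. This means that $\chi(\theta_\nu,\theta')=\chi(\theta,\theta')$. Thus $s(\theta')=\chi(\theta,\theta')$ for all $\theta'\neq\theta$, and $(r,s)=c_{\theta,s(\theta)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lines}]
Let $Z\subset R_1\cap(\Theta_1\times\{b\})$. The set
\[
O:=\{(r,s)\in C_0:s(\theta)=1\text{ for some }\theta\in Z\}
\]
is open. We have $\chi(\theta',\theta)=0$ for distinct $\theta,\theta'\in\Theta_1\times\{b\}$. For $\theta'\in T$ on this line, it follows that $\varphi(\theta')\in O$ if and only if $\theta'\in Z$. So $Z=\varphi^{-1}(O)\cap(\Theta_1\times\{b\})$ is Borel. On a line $\{a\}\times\Theta_2$ we have $\chi=1$, and the same argument applies with the labels $0$ and $1$ exchanged.
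\end{proof}

We prove the existence results next, because Theorem \ref{thm:gap}(c) uses one of them.

\begin{proof}[Proof of Theorems \ref{thm:CH} and \ref{thm:diamond} and of Proposition \ref{prop:weak}]
Let $D$ be an optimal menu, chosen with finite tie sets in the case of Theorem \ref{thm:CH}(i). We need a Borel selection from $\Gamma(\cdot,D)$. The construction below does not use the optimality of $D$.

Suppose that $\Theta$ is metrizable. Put $X:=\{(\theta,V^*(\theta,D)):\theta\in\Theta\}\subset\Theta\times\R$ and
\[
\Psi(\theta,y):=\{c\in D:\ U(\theta,c)\ge U^*(\theta,D),\ V(\theta,c)\ge y\},\qquad(\theta,y)\in X.
\]
The space $X$ is metrizable, and it is separable if $\Theta$ is. We have $\Psi(\theta,y)=\Gamma(\theta,D)$, and the graph of $\Psi$ is closed in $X\times C$. So $\Psi$ is usco. As $\theta\mapsto(\theta,V^*(\theta,D))$ is Borel, it suffices to find a Borel selection of $\Psi$.

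Under $\diamondsuit$ we use Proposition \ref{prop:greedy}(a). For Theorem \ref{thm:CH}(i) we use Proposition \ref{prop:greedy}(b). For Theorem \ref{thm:CH}(ii) we apply Proposition \ref{prop:coord} to the correspondence $\Psi'$ of Lemma \ref{lem:fiber} and compose the selection with $j$. For Proposition \ref{prop:weak} we use the selection theorem quoted before its statement.

It remains to treat compact $\Theta$ and continuous $V$ under $\diamondsuit$. Since $C$ is compact, the map $e(\theta):=(U(\theta,\cdot),V(\theta,\cdot))$ is continuous for the supremum norm. Hence $\Theta':=e(\Theta)$ is compact and metrizable. Give the type $(f,h)\in\Theta'$ the jointly continuous utilities $U'((f,h),c):=f(c)$ and $V'((f,h),c):=h(c)$. The tie set of $D$ at $e(\theta)$ is $\Gamma(\theta,D)$. We select from the tie sets on $\Theta'$ as above and compose with $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
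Consider the model of Section \ref{sec:tailor} with $\rho=0$, and let $\lambda$ be the fair coin-tossing measure on $\Theta_1$. By Lemma \ref{lem:structure}, Assumption \ref{ass} holds, the menu $C_0$ attains $v=1$, and its tie sets are $\{c_{\theta,0},c_{\theta,1}\}$. If $\varphi$ is a Borel mechanism, then $T:=\varphi^{-1}(C_0)$ is Borel and the value of $\varphi$ is $\inf_{\kappa\in\K}\kappa(T)$. By the participation constraint, Lemma \ref{lem:lines} applies to $\varphi|_T$, and $T=R_0\cup R_1$.

An uncountable Borel subset of the Cantor set has cardinality $2^{\aleph_0}$ and therefore has a non-Borel subset. Consequently
\begin{equation}\label{eq:rows}
\{a:(a,b)\in R_1\}\ \text{ is countable for every }b\in\Theta_2.
\end{equation}

\emph{(a)} Let $\Lambda$ have cardinality $\mathfrak m:=\sup_n\mathfrak m_n$, where $\mathfrak m_0=\aleph_0$ and $\mathfrak m_{n+1}=2^{\mathfrak m_n}$. Let $\K:=\{\lambda\otimes\delta_b:b\in\Theta_2\}$, with $\delta_b$ the point mass at $b$. Thus the principal knows the distribution of the first characteristic and is fully uncertain about the second.

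Since $\mathfrak m$ is a strong limit cardinal of countable cofinality, $|\Theta_2|=\mathfrak m^{\aleph_0}=2^{\mathfrak m}$. By K\"onig's theorem, $\operatorname{cf}(2^{\mathfrak m})>\mathfrak m>2^{\aleph_0}$; see \cite[Chapter 5]{Jech} for both facts. The space $\Theta_2$ has a base of size $\mathfrak m$, so it has at most $(2^{\mathfrak m})^{\aleph_0}=2^{\mathfrak m}$ Borel sets. By Lemma \ref{lem:lines} and Cantor's theorem, each set $\{b:(a,b)\in R_0\}$ has fewer than $2^{\mathfrak m}$ elements. There are only $2^{\aleph_0}$ values of $a$, so some $b$ belongs to none of these sets. For this $b$, the set $T\cap(\Theta_1\times\{b\})$ is countable by \eqref{eq:rows}. Hence $(\lambda\otimes\delta_b)(T)=0$, and $v_B=0$.

\emph{(b)} Keep $\Theta$ and $C_0$ from (a). The map $e:\Theta\to[0,1]^\Theta$, $e(\theta):=d(\theta,\cdot)$, is continuous. Take the compact space $\cl e(\Theta)$ as type space, $C_0$ as contract space, and the images under $e$ of the measures $\lambda\otimes\delta_b$ as priors. Let $U=\underline u=0$. Let $V(r',(r,s))$ be $1$ if $r=r'$ and $0$ otherwise. This is the indicator of a closed set, so it is upper semicontinuous. The menu $C_0$ attains $v=1$.

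For a Borel mechanism $\varphi$, the set $T:=\{\theta\in\Theta:V(e(\theta),\varphi(e(\theta)))=1\}$ is Borel. By Lemma \ref{lem:structure}, Lemma \ref{lem:lines} applies to the restriction of $\varphi\circ e$ to $T$. As in (a), $(\lambda\otimes\delta_b)(T)=0$ for some $b$, and $v_B=0$.

\emph{(c)} Let $\Lambda=\{0,1\}$, so that $\Theta$ is homeomorphic to the Cantor set, and let $\K=\{\lambda\otimes\lambda\}$. Under CH, Theorem \ref{thm:CH}(i) gives a Borel mechanism of value $1$.

Suppose that CH fails and that a Borel mechanism has $(\lambda\otimes\lambda)(T)>0$. Every measurable subset of the unit square of positive measure contains a product of two nonempty perfect sets \cite{Egg}. Binary expansion identifies $\lambda$ with Lebesgue measure outside countable sets. Hence $T\supset P_1\times P_2$ for some sets $P_1,P_2$ of cardinality $2^{\aleph_0}$. Fix $P\subset P_1$ with $|P|=\aleph_1$. As in \eqref{eq:rows}, each set $\{b:(a,b)\in R_0\}$ is now countable. The union of these sets over $a\in P$ has at most $\aleph_1<2^{\aleph_0}$ elements, so it misses some $b\in P_2$. Then $P\times\{b\}\subset R_1$, which contradicts \eqref{eq:rows}.
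\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:helly}]
Assume CH, and let $q(w)$ be the restriction of $w$ to the rationals in $[0,1]$. On the fiber of $q$ through $w$, coordinate $t$ can vary only if $w$ is discontinuous at $t$. There are only countably many such $t$, so Theorem \ref{thm:CH}(ii) applies.

For the converse we use \cite[Theorem 4]{Ban}: if the natural projection $\mathbb S^2\to[0,1]^2$ has a Borel right inverse, then CH holds. Let $\Theta:=[\frac15,\frac25]\times[\frac35,\frac45]$, and let $C$ consist of the schedules
\[
\tfrac12(1_{I_1}+1_{I_2}),\qquad I_1\in\{[a,1],(a,1]\},\quad I_2\in\{[b,1],(b,1]\},\quad(a,b)\in\Theta.
\]
After an affine change of coordinates, $C$ is a copy of $\mathbb S^2$, and the map $\pi:C\to\Theta$ that returns the two thresholds is the natural projection. Let $U(\theta,w)=V(\theta,w)=-|\theta-\pi(w)|$, $\underline u=-1$ and $\rho=0$, and let $\K$ consist of all point masses. The menu $C$ attains $v=0$. Every optimal mechanism is thus a right inverse of $\pi$, and if one of them is Borel, then CH holds.
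\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:banakh}]
Part (1) is a case of Proposition \ref{prop:greedy}(a). For (2), apply Lemma \ref{lem:fiber} to the four-to-one projection $\mathbb S^2\to[0,1]^2$ and then use Proposition \ref{prop:greedy}(b). The latter also gives the second assertion of (3), since the inverse of the map in question has a closed graph.

For the first assertion of (3), take $C_0$ with $\Lambda=\{0,1\}$. As $\Theta$ is compact, the first component of each element of $C_0$ vanishes somewhere. By Lemma \ref{lem:structure}, $C_0$ consists exactly of the points $c_{\theta,i}$, and $c_{\theta,i}\mapsto\theta$ is a continuous two-to-one surjection. Regarded as a function on two disjoint copies of $\Theta$, each $c_{\theta,i}$ has at most one discontinuity, so it is of the first Baire class. Thus $C_0$ is a Rosenthal compactum. A Borel right inverse would be a Borel mechanism of value $1$, which Theorem \ref{thm:gap}(c) excludes when CH fails.
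\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Third edition, Springer, 2006.

\bibitem{BBH} J.~Backhoff-Veraguas, P.~Beissner and U.~Horst. Robust contracting in general contract spaces. arXiv:1910.12516. Results are numbered as in the version of March 2021.

\bibitem{Ban} T.~Banakh. Selection properties of the split interval and the Continuum Hypothesis. arXiv:1905.02243.

\bibitem{Egg} H.~G. Eggleston. Two measure properties of Cartesian product sets. \emph{Quart. J. Math. Oxford (2)} 5 (1954), 108--115.

\bibitem{Fed} V.~V. Fedorchuk. Bicompacta with noncoinciding dimensionalities. \emph{Soviet Math. Dokl.} 9 (1968), 1148--1150.

\bibitem{Graf} S.~Graf. A measurable selection theorem for compact-valued maps. \emph{Manuscripta Math.} 27 (1979), 341--352.

\bibitem{HJT} R.~W. Hansell, J.~E. Jayne and M.~Talagrand. First class selectors for weakly upper semi-continuous multi-valued maps in Banach spaces. \emph{J. Reine Angew. Math.} 361 (1985), 201--220.

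\bibitem{Innes} R.~D. Innes. Limited liability and incentive contracting with ex-ante action choices. \emph{J. Econom. Theory} 52 (1990), 45--67.

\bibitem{Jech} T.~Jech. \emph{Set Theory}. Third millennium edition, Springer, 2003.

\bibitem{JKR} I.~Juh\'asz, K.~Kunen and M.~E. Rudin. Two more hereditarily separable non-Lindel\"of spaces. \emph{Canad. J. Math.} 28 (1976), 998--1005.

\bibitem{Los} V.~Losert. A counterexample on measurable selections and strong lifting. In \emph{Measure Theory, Oberwolfach 1979}, Lecture Notes in Math. 794, Springer, 1980.

\bibitem{Nam} I.~Namioka. Radon--Nikod\'ym compact spaces and fragmentability. \emph{Mathematika} 34 (1987), 258--281.

\bibitem{Ost} A.~J. Ostaszewski. On countably compact, perfectly normal spaces. \emph{J. London Math. Soc. (2)} 14 (1976), 505--516.

\bibitem{Page} F.~H. Page, Jr. Mechanism design for general screening problems with moral hazard. \emph{Econom. Theory} 2 (1992), 265--281.

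\bibitem{Sie} W.~Sierpi\'nski. \emph{Hypoth\`ese du continu}. Monografie Matematyczne 4, 1934.

\bibitem{Sion} M.~Sion. On uniformization of sets in topological spaces. \emph{Trans. Amer. Math. Soc.} 96 (1960), 237--245.

\end{thebibliography}

\end{document}
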